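# Conditional Modes of Gaussian Measures for Arbitrary Observations: Characterization, Existence, and Small-Noise Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hosseini, Owhadi and Stuart showed that the conditional modes of a Gaussian measure $N(0,K)$ on a Hilbert space, given $T(u)=y$, are the solutions of least Cameron–Martin norm, provided that $T$ is continuous and some solution has finite norm. For infinite-dimensional observations the second hypothesis can fail for almost every $y$. This article removes both hypotheses. For every map $T$ and every $y$ in its range, the conditional modes are exactly the asymptotic minimizers of an explicit functional. It consists of the quadratic form of $(K+\varepsilon I)^{-1}$ and a logarithmic correction, which cannot be omitted in general. We deduce existence theorems and a small-noise limit for convex constraints. We also identify the conditional mode of the truncated Brownian bridge, which Chen et al. give as an example beyond the reach of their theorem.

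## 1 Introduction

We study the most likely points of a Gaussian measure under an exact, possibly infinite-dimensional, nonlinear observation. Let $X$ be an infinite-dimensional separable Hilbert space and let $\mu=N(0,K)$, with $K$ injective and trace class. Write $\mathcal H=K^{1/2}X$ for the Cameron–Martin space, and set $\|v\|_{\mathcal H}=\infty$ for $v\notin\mathcal H$.

Fix a map $T$ on $X$ and a point $y\in T(X)$, and let $A=T^{-1}(y)$ be the fiber. Following Chen, Hosseini, Owhadi and Stuart [1, Def. 3], we call $u\in A$ a *conditional mode* if

$$\lim_{r\to0}\frac{\mu(B_r(u))}{M_r(A)}=1,\qquad M_r(A):=\sup_{v\in A}\mu(B_r(v)). \tag{1}$$

Their characterization [1, Sec. 3.2, Thm. 7] states that, if $T$ is continuous and $y\in T(\mathcal H)\cap\operatorname{supp}T_\sharp\mu$, then the conditional modes are the solutions of

$$\text{minimize }\ \|u\|_{\mathcal H}\quad\text{subject to}\quad T(u)=y. \tag{2}$$

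They point out that $y\in T(\mathcal H)$ is a real restriction, since $\mu(\mathcal H)=0$. For instance, if $T$ is bounded and linear of infinite rank, then $T(\mathcal H)$ is the Cameron–Martin space of $T_\sharp\mu$, so almost every $y$ is excluded. For such data the objective in (2) is infinite on the whole fiber.

To replace it, let $K_\varepsilon=K+\varepsilon I$ for $\varepsilon>0$ and define

$$\|v\|_\varepsilon^2=\langle v,K_\varepsilon^{-1}v\rangle_X,\qquad b_\varepsilon(v)=\varepsilon\langle v,KK_\varepsilon^{-3}v\rangle_X,\qquad n_\varepsilon=\tfrac12\operatorname{tr}(K^2K_\varepsilon^{-2}),$$

$$J_\varepsilon(v)=\tfrac12\|v\|_\varepsilon^2+L_\varepsilon(v),\qquad L_\varepsilon(v)=\tfrac12\log\Big(1+\frac{b_\varepsilon(v)}{n_\varepsilon}\Big). \tag{3}$$

Our contributions are as follows.

1. With no assumption on $T$ or on $y\in T(X)$, we show that $u\in A$ is a conditional mode if and only if
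$$\lim_{\varepsilon\to0}\Big(J_\varepsilon(u)-\inf_{T(v)=y}J_\varepsilon(v)\Big)=0. \tag{4}$$
This follows from an exact formula for the amount by which (1) fails (Theorem 3.1). For every $\mu$, the statement becomes false if $L_\varepsilon$ is deleted (Proposition 3.3).

2. We give a condition under which conditional modes exist and minimize a single renormalized energy (Theorem 3.4). The theorem of [1] is the special case in which no renormalization is needed.

3. For closed convex fibers we show that $L_\varepsilon$ can be deleted, and that the generalized conditional modes are exactly the small-noise limits of Tikhonov minimizers (Theorem 3.6). For every bounded linear $T$, this limit is almost surely the conditional mean.

4. We solve the example left out of [1] (Theorem 4.2) and treat semilinear equations with rough sources (Proposition 4.3). We also find a linear observation for which, almost surely, no conditional mode exists (Proposition 4.4).

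### 1.1 Motivating Examples

#### 1.1.1 Saturated and Phaseless Measurements

Let $\mu$ be the law of the Brownian bridge $\xi$ on $(0,1)$, so that $\mathcal H=H_0^1$. Let $T(u)=\kappa\circ u$. The choice $\kappa(z)=\min(1,z)$ models a saturating sensor and is the example in [1, Sec. 3.2]. The choice $\kappa(z)=|z|$ models a loss of sign and has nonconvex fibers.

In both cases $T(\mathcal H)\subset H_0^1$, whereas $T(\xi)$ agrees with $\xi$ or $-\xi$ on some interval. Hence $T(\xi)\notin T(\mathcal H)$ almost surely.

#### 1.1.2 PDEs with Rough Sources

The Gaussian process solver of [2] conditions a prior on the equation $-\Delta u+\tau(u)=f$ at finitely many points. If the equation is imposed everywhere, the fiber is its solution set, and a conditional mode selects among the solutions. When $\mathcal H=H^m$, problem (2) needs $f\in H^{m-2}$. Sources generated by the prior are rougher than this.

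### 1.2 Literature Review

#### 1.2.1 MAP Estimators and Conditional Modes

Small-ball MAP estimators were introduced by Dashti, Law, Stuart and Voss [3]. For posteriors with a continuous positive density relative to a Gaussian prior, the theory was completed and extended by Kretschmann [4], Klebanov and Wacker [5], and Lambley [6], who treats all separable Banach spaces. In these results the modes lie in $\mathcal H$. Generalized modes are due to Clason, Helin, Kretschmann and Piiroinen [7].

The closest work after [1] is that of Da Costa, Pförtner and Cockayne [8]. Working on finite-dimensional manifolds, they show that the points defined by (1), which they call restricted modes, can differ from the modes of the disintegration of $\mu$. We keep the definition and terminology of [1]. Lambley, Sullivan and Taylor [9] compute the Onsager–Machlup functional of another singular measure, the radial projection of $\mu$ onto a sphere. We know of no earlier characterization of (1) for fibers that miss $\mathcal H$.

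#### 1.2.2 Gaussian Measures of Small Balls

Saddle-point asymptotics for small Hilbert balls go back to Sytaya [10]; see also Lifshits [11]. Rozovskii [12] obtained sharp estimates for noncentered balls through local limit theorems. Lemma 2.1 is an estimate of this known type, and we claim no novelty for it or for its method. We include a proof because we need its uniformity in the center. Balls with random centers were studied on the logarithmic scale by Dereich and Lifshits [13].

### 1.3 Notation and Preliminaries

Throughout, $\xi\sim\mu$ and $B_r(v)$ is the open ball of $X$. Let $(\lambda_j,e_j)$ be the eigenpairs of $K$, with $\lambda_j$ nonincreasing, and write $v_j=\langle v,e_j\rangle_X$. Since $\mu$ has full support, the condition $y\in\operatorname{supp}T_\sharp\mu$ of [1] is automatic when $T$ is continuous and $y\in T(X)$. We never need it.

Each $\|\cdot\|_\varepsilon$ is an equivalent Hilbert norm on $X$, with inner product $\langle\cdot,\cdot\rangle_\varepsilon$, and
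$$\varepsilon\|v\|_\varepsilon^2\le\|v\|_X^2\le(\lambda_1+\varepsilon)\|v\|_\varepsilon^2 .$$
As $\varepsilon\downarrow0$, monotone and dominated convergence give

$$\|v\|_\varepsilon\uparrow\|v\|_{\mathcal H},\qquad \varepsilon\|v\|_\varepsilon^2\to0,\qquad n_\varepsilon\uparrow\infty,\qquad \varepsilon n_\varepsilon\to0. \tag{5}$$

Computing in the eigenbasis gives

$$b_\varepsilon(v)=-\big(\varepsilon\partial_\varepsilon+\tfrac12\varepsilon^2\partial_\varepsilon^2\big)\|v\|_\varepsilon^2\le\tfrac14\|v\|_\varepsilon^2, \tag{6}$$

$$\|v\|_\varepsilon^2=\min_{h\in\mathcal H}\big(\|h\|_{\mathcal H}^2+\varepsilon^{-1}\|v-h\|_X^2\big), \tag{7}$$

with unique minimizer $h=KK_\varepsilon^{-1}v$. The function $z\mapsto\frac12\log(1+z^2)$ is $\frac12$-Lipschitz and $b_\varepsilon^{1/2}$ is a norm. Hence (6) implies

$$|L_\varepsilon(u)-L_\varepsilon(v)|\le\gamma_\varepsilon\|u-v\|_\varepsilon,\qquad \gamma_\varepsilon:=\tfrac14n_\varepsilon^{-1/2}\to0. \tag{8}$$

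In particular $\varepsilon J_\varepsilon(v)\to0$ for each $v\in X$.

Finally, define a radius $\rho_\varepsilon(v)>0$ by

$$\rho_\varepsilon(v)^2=\sum_j\frac{\varepsilon\lambda_j}{\lambda_j+\varepsilon}+\sum_j\frac{\varepsilon^2v_j^2}{(\lambda_j+\varepsilon)^2}\ \le\ \rho_\varepsilon(0)^2+\varepsilon\|v\|_\varepsilon^2. \tag{9}$$

It is jointly continuous in $(\varepsilon,v)$. For fixed $v$ it is strictly increasing in $\varepsilon$ and tends to $0$ with $\varepsilon$.

### 1.4 Outline

Section 2 compares balls with arbitrary centers. Section 3 contains the main theorem and its general consequences, and Section 4 treats the examples. Section 5 concludes. Three technical proofs are deferred to the appendices.

## 2 Comparison of Small Balls with Arbitrary Centers

The Cameron–Martin formula compares two balls only when their centers differ by an element of $\mathcal H$. In this section we obtain a comparison for all pairs of centers. We start from the following estimate, proved in Appendix A.

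**Lemma 2.1.** *There is an absolute constant $C$ with the following property. Let $n_\varepsilon\ge2$, $v\in X$, $r>0$ and $V=n_\varepsilon+b_\varepsilon(v)$. Then*

$$\mu(B_r(v))=Z(\varepsilon,r)\,e^{-J_\varepsilon(v)}\left[\exp\Big(-\frac{(r^2-\rho_\varepsilon(v)^2)^2}{8\varepsilon^2V}\Big)+R\right],\qquad |R|\le CV^{-1/2},$$

*where $Z(\varepsilon,r)=(2\pi n_\varepsilon)^{-1/2}\det(I+K/\varepsilon)^{-1/2}e^{r^2/2\varepsilon}$ does not depend on $v$.*

We apply this to two centers with the same $\varepsilon$, fitting the radius to only one of them.

**Proposition 2.2.** *There are $\varepsilon_0>0$ and $\delta_\varepsilon=O(n_\varepsilon^{-1/2})$, depending only on $K$, such that for all $\varepsilon<\varepsilon_0$ and all $v,w\in X$,*

$$\log\frac{\mu(B_r(v))}{\mu(B_r(w))}\le J_\varepsilon(w)-J_\varepsilon(v)+\delta_\varepsilon\qquad\text{at } r=\rho_\varepsilon(w). \tag{10}$$

*Proof.* Put $\eta=Cn_\varepsilon^{-1/2}$, and choose $\varepsilon_0$ so that $n_\varepsilon\ge2$ and $\eta\le\frac12$ for $\varepsilon<\varepsilon_0$. The bracket in Lemma 2.1 is at most $1+\eta$ for the center $v$. For the center $w$ and the radius $\rho_\varepsilon(w)$, it is at least $1-\eta$. Take $\delta_\varepsilon=\log\frac{1+\eta}{1-\eta}$. ∎

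## 3 Analysis of Conditional Modes

Subsection 3.1 treats arbitrary fibers. Subsections 3.2 and 3.3 give two settings in which the criterion simplifies.

### 3.1 Characterization for Arbitrary Observations

For a nonempty set $A\subset X$ and a point $u\in X$, define

$$D(u,A)=\limsup_{r\to0}\ \log\frac{M_r(A)}{\mu(B_r(u))}\in[-\infty,\infty].$$

If $u\in A$, the ratio is at least one, so $u$ is a conditional mode exactly when $D(u,A)=0$. The following is our main result.

**Theorem 3.1.** *For every nonempty $A\subset X$ and every $u\in X$,*

$$D(u,A)=\limsup_{\varepsilon\to0}\Big(J_\varepsilon(u)-\inf_AJ_\varepsilon\Big). \tag{11}$$

*In particular, for every map $T$ on $X$ and every $y\in T(X)$, a point $u\in T^{-1}(y)$ is a conditional mode if and only if (4) holds.*

*Proof.* Call the right side of (11) $D'$. Apply (10) with $w=u$ and take the supremum over $v\in A$. This gives

$$\log\frac{M_r(A)}{\mu(B_r(u))}\le J_\varepsilon(u)-\inf_AJ_\varepsilon+\delta_\varepsilon\qquad\text{at } r=\rho_\varepsilon(u).$$

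The map $\varepsilon\mapsto\rho_\varepsilon(u)$ is an increasing homeomorphism of $(0,\varepsilon_0)$ onto an interval $(0,r_0)$. Hence $D(u,A)\le D'$.

Conversely, let $c<D'$ be real. Choose $\varepsilon_k\to0$ and $v^k\in A$ with $J_{\varepsilon_k}(u)-J_{\varepsilon_k}(v^k)>c$. Now fit the radius to the competitor by setting $r_k=\rho_{\varepsilon_k}(v^k)$. By (9) and $L_\varepsilon\ge0$,

$$r_k^2\le\rho_{\varepsilon_k}(0)^2+2\varepsilon_kJ_{\varepsilon_k}(v^k)\le\rho_{\varepsilon_k}(0)^2+2\varepsilon_k\big(J_{\varepsilon_k}(u)-c\big)\to0 .$$

Applying (10) with $w=v^k$ and $v=u$ gives

$$\log\frac{M_{r_k}(A)}{\mu(B_{r_k}(u))}\ge\log\frac{\mu(B_{r_k}(v^k))}{\mu(B_{r_k}(u))}\ge c-\delta_{\varepsilon_k}.$$

Thus $D(u,A)\ge c$, which proves (11). The last assertion follows because $J_\varepsilon(u)\ge\inf_AJ_\varepsilon$ for $u\in A$. ∎

Taking $A=\{v\}$, and then exchanging $u$ and $v$, extends the classical Onsager–Machlup formula from $\mathcal H$ to all of $X$.

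**Corollary 3.2.** *For all $u,v\in X$, the upper and lower limits of $\mu(B_r(v))/\mu(B_r(u))$ as $r\to0$ equal those of $\exp(J_\varepsilon(u)-J_\varepsilon(v))$ as $\varepsilon\to0$.*

The quadratic part of $J_\varepsilon$ is the objective of (2) with a nugget added to the covariance. It gives a necessary condition, but not a sufficient one. The proof is in Appendix B.

**Proposition 3.3.**

*(a) Every conditional mode $u$ satisfies $\|u\|_\varepsilon^2-\inf_{v\in A}\|v\|_\varepsilon^2\to0$.*

*(b) For every $\mu$ there are a Lipschitz map $T:X\to\mathbb R$ and a point $u\in T^{-1}(0)$ that minimizes $\|\cdot\|_\varepsilon$ on $T^{-1}(0)$ for every $\varepsilon>0$, but is not a conditional mode.*

### 3.2 Renormalized Minimum Norm Problems

Expand $\frac12\|v\|_\varepsilon^2$ around a reference point $x$, which need not lie in $\mathcal H$. The term $\frac12\|x\|_\varepsilon^2$ may diverge, but it cancels in (4). If the cross term converges, a single minimization problem remains.

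**Theorem 3.4.** *Let $A$ be closed, and let $x\in X$ satisfy $A\cap(x+\mathcal H)\neq\emptyset$. Suppose there are a continuous function $\ell:A\to\mathbb R$, bounded below, and numbers $\omega_\varepsilon\to0$ such that*

$$|\langle x,v-x\rangle_\varepsilon-\ell(v)|\le\omega_\varepsilon\big(1+\|v-x\|_\varepsilon^2\big)\qquad\text{for all } v\in A. \tag{12}$$

*Then $E(v)=\frac12\|v-x\|_{\mathcal H}^2+\ell(v)$ attains its minimum on $A$, and*
$$D(u,A)=E(u)-\min_AE\qquad\text{for all } u\in A.$$
*Thus conditional modes exist and are exactly the minimizers of $E$.*

*Proof.* The functions $E_\varepsilon(v)=\frac12\|v-x\|_\varepsilon^2+\ell(v)$ are continuous on $A$ and increase to $E$ as $\varepsilon\downarrow0$. So $\inf_AE_\varepsilon$ increases to a limit $E_*\le\inf_AE<\infty$.

Choose $\varepsilon_k\downarrow0$ and $v^k\in A$ with $E_{\varepsilon_k}(v^k)\to E_*$. Since $\ell$ is bounded below, $\|v^k-x\|_{\varepsilon_k}^2\le C$ for some $C$. Therefore
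$$\sum_{j\ge N}(v^k-x)_j^2\le C(\lambda_N+\varepsilon_k)\qquad\text{for all } N,k.$$
It follows that a subsequence of $(v^k)$ converges in norm to some $v\in A$. For fixed $\varepsilon$ we have $E_\varepsilon(v)=\lim_kE_\varepsilon(v^k)\le E_*$ along this subsequence. Hence $E(v)=E_*=\min_AE$.

Put $c=1-\inf_A\ell$, so that $E_\varepsilon(v)+c\ge1+\frac12\|v-x\|_\varepsilon^2$. By (8) and (12),

$$|J_\varepsilon(v)-J_\varepsilon(x)-E_\varepsilon(v)|\le2(\omega_\varepsilon+\gamma_\varepsilon)\big(E_\varepsilon(v)+c\big)\qquad(v\in A).$$

Thus $J_\varepsilon-J_\varepsilon(x)+c=(1+o(1))(E_\varepsilon+c)$ uniformly on $A$. Consequently $\inf_AJ_\varepsilon-J_\varepsilon(x)\to E_*$. Likewise $J_\varepsilon(u)-J_\varepsilon(x)\to E(u)$, including when $E(u)=\infty$. Now apply Theorem 3.1. ∎

**Remark.** The choice $x=0$, $\ell=0$ gives the characterization (2) of [1]. The argument uses no weak limits, which matters because a closed fiber need not be weakly closed. Since $J_\varepsilon$ is continuous, (11) also gives $D(u,A)=D(u,\overline A)$. So for discontinuous $T$ with $\overline A\cap\mathcal H\ne\emptyset$, the conditional modes are the points of $A$ that minimize $\|\cdot\|_{\mathcal H}$ over $\overline A$. ◇

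### 3.3 Convex Fibers and the Small-Noise Limit

We adapt the generalized modes of [7] to the conditional setting.

**Definition 3.5.** A point $u\in A$ is a *generalized conditional mode* if there are points $v^r\in A$ such that $v^r\to u$ and $\mu(B_r(v^r))/M_r(A)\to1$ as $r\to0$.

Every conditional mode is a generalized one. For closed convex $A$, consider the Tikhonov problem

$$h_\varepsilon=\operatorname*{arg\,min}_{h\in\mathcal H}\ \|h\|_{\mathcal H}^2+\varepsilon^{-1}\operatorname{dist}_X(h,A)^2. \tag{13}$$

When $T$ is an orthogonal projection, this is the usual MAP problem with noise variance $\varepsilon$.

**Theorem 3.6.** *Let $A$ be nonempty, closed and convex, and let $u\in A$. Then (13) has a unique solution, and:*

*(a) $u$ is a conditional mode if and only if $\|u\|_\varepsilon^2-\min_{v\in A}\|v\|_\varepsilon^2\to0$;*

*(b) $u$ is a generalized conditional mode if and only if $h_\varepsilon\to u$ in $X$.*

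*In particular, there is at most one mode of either kind.*

*Proof.* Let $u_\varepsilon$ be the unique point of least $\|\cdot\|_\varepsilon$-norm in $A$. By (7), the unique solution of (13) is $h_\varepsilon=KK_\varepsilon^{-1}u_\varepsilon$. For $v\in A$, convexity gives

$$G_\varepsilon(v):=\tfrac12\big(\|v\|_\varepsilon^2-\|u_\varepsilon\|_\varepsilon^2\big)\ge\tfrac12\|v-u_\varepsilon\|_\varepsilon^2. \tag{14}$$

By (8) and (14), $|L_\varepsilon(v)-L_\varepsilon(u_\varepsilon)|\le\gamma_\varepsilon\sqrt{2G_\varepsilon(v)}\le\frac12G_\varepsilon(v)+\gamma_\varepsilon^2$. Hence

$$\tfrac12G_\varepsilon(v)-\gamma_\varepsilon^2\le J_\varepsilon(v)-J_\varepsilon(u_\varepsilon)\le\tfrac32G_\varepsilon(v)+\gamma_\varepsilon^2. \tag{15}$$

In particular $J_\varepsilon(u_\varepsilon)-\inf_AJ_\varepsilon\to0$. So (4) is equivalent to $G_\varepsilon(u)\to0$, which proves (a).

For (b), we first show that $u_\varepsilon$ is continuous in $\varepsilon$. If $\varepsilon'/\varepsilon\in[1/a,a]$, the two squared norms differ by a factor of at most $a$. Thus $\|u_{\varepsilon'}\|_\varepsilon^2\le a^2\|u_\varepsilon\|_\varepsilon^2$, and (14) gives continuity.

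The function $r(\varepsilon)=\rho_\varepsilon(u_\varepsilon)$ is therefore continuous. By (9),
$$\rho_\varepsilon(0)^2\le r(\varepsilon)^2\le\rho_\varepsilon(0)^2+\varepsilon\|u\|_\varepsilon^2\to0 .$$
So for each small $r$ we can choose $\varepsilon=\varepsilon(r)$ with $r(\varepsilon)=r$, and the lower bound forces $\varepsilon(r)\to0$. With this choice, (10), (14) and (15) give

$$\log\frac{\mu(B_r(v))}{\mu(B_r(u_\varepsilon))}\le-\tfrac14\|v-u_\varepsilon\|_\varepsilon^2+\gamma_\varepsilon^2+\delta_\varepsilon\qquad(v\in A). \tag{16}$$

This inequality holds for every small $\varepsilon$ with $r=r(\varepsilon)$. Moreover $\|u_\varepsilon-h_\varepsilon\|_X=\|\varepsilon K_\varepsilon^{-1}u_\varepsilon\|_X\le r(\varepsilon)$.

If $h_\varepsilon\to u$, then $v^r=u_{\varepsilon(r)}$ satisfies Definition 3.5 by (16). Conversely, if $(v^r)$ satisfies Definition 3.5, then (16) gives $\|v^{r(\varepsilon)}-u_\varepsilon\|_\varepsilon\to0$. Hence $u_\varepsilon\to u$ and $h_\varepsilon\to u$ in $X$. ∎

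**Corollary 3.7.** *Let $T$ be a bounded linear map into a separable Hilbert space $Y$.*

*(a) A point $u$ is a conditional mode for the data $Tu$ if and only if*
$$\sup\{|\langle u,w\rangle_\varepsilon|:\ w\in\ker T,\ \|w\|_\varepsilon\le1\}\to0 .$$

*(b) Almost surely, $\mathbb E[\xi\mid T\xi]$ is the unique generalized conditional mode for the data $y=T\xi$. It is also the limit, as $\beta\to0$, of the minimizers $u_\beta^y$ of $\|h\|_{\mathcal H}^2+\beta^{-2}\|Th-y\|_Y^2$.*

*Proof.* The square of the supremum in (a) equals $\|u\|_\varepsilon^2-\min_{v\in u+\ker T}\|v\|_\varepsilon^2$. So (a) is Theorem 3.6(a).

For (b) we use the classical series for the conditional mean; compare [14]. Let $(\sigma_k,f_k)$ be the eigenpairs of $TKT^*$ with $\sigma_k>0$, in nonincreasing order. The $f_k$ form a basis of $\overline{T(X)}$. Thus the variables $g_k=\sigma_k^{-1/2}\langle T\xi,f_k\rangle_Y$ are independent standard Gaussians generating the same $\sigma$-algebra as $T\xi$. With $\psi_k=\sigma_k^{-1/2}KT^*f_k$, martingale convergence gives

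$$s_n:=\sum_{k\le n}g_k\psi_k=\mathbb E[\xi\mid g_1,\dots,g_n]\to\mathbb E[\xi\mid T\xi]\quad\text{almost surely}.$$

Put $t_k=\sigma_k/(\sigma_k+\beta^2)$. Then
$$u_\beta^y=KT^*(TKT^*+\beta^2I)^{-1}y=\sum_kt_kg_k\psi_k .$$
If the sum is finite, its convergence to $\mathbb E[\xi\mid T\xi]$ is clear. Otherwise it equals $\sum_k(t_k-t_{k+1})s_k$. These weights are nonnegative, each tends to $0$ as $\beta\to0$, and their sum tends to $1$. So the limit is the same.

Apply this also to the orthogonal projection $P$ onto $(\ker T)^\perp=\overline{T^*(Y)}$. The variables $P\xi$ and $T\xi$ generate the same $\sigma$-algebra, and $\|Ph-P\xi\|_X=\operatorname{dist}_X(h,A)$. Thus $h_\varepsilon\to\mathbb E[\xi\mid T\xi]$ almost surely, and Theorem 3.6(b) applies. ∎

The representer theorem for conditional modes in [1] now extends to problems with infinitely many additional linear observations.

**Corollary 3.8.** *Let $T=(S,F\circ\phi)$, where $S$ is bounded and linear, $\phi\in(X^*)^N$, and $F:\mathbb R^N\to\mathbb R^M$ is continuous. Let $y=(y_1,y_2)$. Suppose that $S^{-1}(y_1)$ has a conditional mode $x$, and that $T^{-1}(y)$ meets $x+\mathcal H$.*

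*Then conditional modes for $T$ exist. They are the points $x+h$, where $h$ minimizes $\|h\|_{\mathcal H}$ over $\mathcal H_0=\mathcal H\cap\ker S$ subject to $F(\phi(x+h))=y_2$. Each such $h$ lies in the span of the Riesz representers of $\phi_1,\dots,\phi_N$ in $\mathcal H_0$.*

*Proof.* Corollary 3.7(a) gives (12) with $\ell=0$, so Theorem 3.4 applies. Projecting $h$ orthogonally onto the stated span preserves $\phi(h)$. It strictly decreases the norm unless $h$ already lies in the span. ∎

## 4 Applications

### 4.1 Pointwise Observations of the Brownian Bridge

We return to Subsection 1.1.1. Let $\alpha_j=\pi^2j^2$, and let $\hat v_j$ be the coefficients of $v\in L^2(0,1)$ in the basis $\sqrt2\sin(\pi j\,\cdot)$. For $0\le s<\frac12$, take $X=H^s$ with the norm $\|v\|_X^2=\sum_j\alpha_j^s\hat v_j^2$. Then $\lambda_j=\alpha_j^{s-1}$ and

$$\|v\|_\varepsilon^2=\sum_j\frac{\alpha_j\hat v_j^2}{1+\varepsilon\alpha_j^{1-s}}. \tag{17}$$

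The next lemma, proved in Appendix C, controls both parts of $J_\varepsilon$.

**Lemma 4.1.** *Let $\kappa:\mathbb R\to\mathbb R$ be 1-Lipschitz with $\kappa(0)=0$. Let $v\in X$ and $y=\kappa\circ v$. Then $y\in X$ and $d(\varepsilon):=\|v\|_\varepsilon^2-\|y\|_\varepsilon^2\ge0$. Moreover, for each $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$ and $s$, such that*

$$b_\varepsilon(y)-b_\varepsilon(v)\le C_\eta\,d(\varepsilon)+\eta\,b_\varepsilon(y)\qquad\text{for all }\varepsilon>0. \tag{18}$$

**Theorem 4.2.** *Let $\kappa$ be 1-Lipschitz with $\kappa(0)=0$ and $\kappa\circ\kappa=\kappa$, and let $T(u)=\kappa\circ u$. For every $s\in[0,\frac12)$ and every $y\in T(X)$, the function $y$ is itself a conditional mode. If $\kappa$ is nondecreasing, it is the only one.*

*Proof.* We have $y\in X$ by Lemma 4.1, and $y\in A$ because $\kappa\circ\kappa=\kappa$. For $v\in A$, (18) gives
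$$(1-\eta)\big(n_\varepsilon+b_\varepsilon(y)\big)\le n_\varepsilon+b_\varepsilon(v)+C_\eta d(\varepsilon).$$
Using $\log(1+z)\le z$, we obtain

$$J_\varepsilon(y)-J_\varepsilon(v)\le-\frac{d(\varepsilon)}2\Big(1-\frac{C_\eta}{n_\varepsilon}\Big)-\frac12\log(1-\eta).$$

Once $n_\varepsilon\ge C_\eta$, the right side is at most $-\frac12\log(1-\eta)$ for all $v\in A$. Since $\eta$ is arbitrary, (4) holds. If $\kappa$ is nondecreasing, then $A$ is closed and convex, and Theorem 3.6 gives uniqueness. ∎

Thus in the example $T(u)=\min(1,u)$ of [1], the unique conditional mode is $y$, for all attainable data. For $T(u)=|u|$, both $y$ and, by symmetry, $-y$ are conditional modes.

### 4.2 Semilinear Equations with Rough Sources

On the torus $\mathbb T^d$, put $\Lambda=(1-\Delta)^{1/2}$ and $\|v\|_{H^j}=\|\Lambda^jv\|_{L^2}$. Fix integers $m>3+d/2$ and $k\in(d/2,\,m-d/2)$. Let $\mu$ be the centered Gaussian measure on $X=H^k$ with $\mathcal H=H^m$.

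Let $T(u)=-\Delta u+\tau(u)$, where $\tau$ is smooth and $\tau(z)\to\pm\infty$ as $z\to\pm\infty$. We do not assume that $\tau$ is monotone, so solutions need not be unique.

**Proposition 4.3.** *Let $f\in H^{m-3}\cap T(X)$ and fix $x\in T^{-1}(f)$. Conditional modes for the data $f$ exist. They are the minimizers over $T^{-1}(f)$ of the finite quantity*

$$E(v)=\tfrac12\|v-x\|_{H^m}^2+\langle\Lambda^{m-1}x,\Lambda^{m+1}(v-x)\rangle_{L^2}.$$

*Proof.* The fiber $A$ is closed, and its elements are bounded functions because $k>d/2$. We use Moser's estimate [15, Ch. 13, §3]: for integers $j\ge0$,
$$\|\tau(v)\|_{H^j}\le C_j(\|v\|_{L^\infty})\,(1+\|v\|_{H^j}).$$
Iterating the equation $\Lambda^2v=f+v-\tau(v)$ bounds $\|v\|_{H^{m-1}}$ in terms of $\|v\|_{L^\infty}$ for $v\in A$. In particular $v\in C^2$. Evaluating the equation at the extrema of $v$ gives
$$\tau(\max v)\le\|f\|_{L^\infty},\qquad \tau(\min v)\ge-\|f\|_{L^\infty}.$$
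So $A$ is bounded in $L^\infty$, and hence in $H^{m-1}$.

The source cancels in the equation $\Lambda^2(v-x)=v-x-\tau(v)+\tau(x)$. Thus $A-x$ is bounded in $H^{m+1}$. Let $\ell(v)$ be the second term of $E(v)$. Expanding in Fourier series gives

$$|\langle x,v-x\rangle_\varepsilon-\ell(v)|\le\|\varepsilon K_\varepsilon^{-1}x\|_{H^{m-1}}\|v-x\|_{H^{m+1}},$$

which tends to zero uniformly on $A$. The function $\ell$ is bounded on $A$, and it is continuous as a uniform limit of continuous functions. Theorem 3.4 applies. ∎

This requires one derivative less of $f$ than (2) does. When $d=1$ we have $\xi\in H^{m-1}\setminus H^m$ almost surely, so $T(\xi)\in H^{m-3}\setminus H^{m-2}$. In that case the proposition covers almost all data, whereas (2) covers a null set.

### 4.3 An Observation Without Conditional Modes

Existence can fail outside $T(\mathcal H)$, even for linear maps and typical data.

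**Proposition 4.4.** *Let $\mu$ be the Brownian bridge measure on $X=L^2(0,1)$, and let $Tu=u|_{(0,1/2)}$. Almost surely there is no conditional mode for the data $T\xi$.*

*Proof.* By Corollary 3.7(b), the only candidate is almost surely
$$\bar\xi=\mathbb E[\xi\mid T\xi]=\zeta+\xi(\tfrac12)\,q,\qquad q(x)=1-|2x-1|.$$
Here $\zeta$ is a Brownian bridge on $(0,\frac12)$, extended by zero and independent of $\xi(\frac12)$.

Let $l=\sqrt\varepsilon<\frac14$ and $w=\mathbf 1_{(1/2,\,1/2+l)}\in\ker T$. Then $\|w\|_\varepsilon^2\le1/l$. We have $K_\varepsilon^{-1}w=-h''$, where $h-l^2h''=w$ and $h(0)=h(1)=0$. The Green function of this problem gives

$$a:=h(\tfrac12)=\int_{1/2}^{1/2+l}\frac{\sinh(1/(2l))\sinh((1-x)/l)}{l\sinh(1/l)}\,dx\ \longrightarrow\ \frac{1-e^{-1}}2 .$$

On $(0,\frac12)$, the function $h$ is a positive multiple of $\sinh(x/l)$. So $h'\ge h/l\ge0$ there, and $\int_0^{1/2}(h')^2\ge a^2/(2l)$. By independence,

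$$\operatorname{Var}\langle\bar\xi,w\rangle_\varepsilon\ge\operatorname{Var}\int_0^{1/2}\zeta h''=\int_0^{1/2}(h'-2a)^2\ge\frac{a^2}{2l}-2a^2 .$$

The Gaussian variables $U_\varepsilon=\langle\bar\xi,w\rangle_\varepsilon/\|w\|_\varepsilon$ therefore have variances bounded away from zero for small $\varepsilon$. By Fatou's lemma, for every $\eta>0$,
$$\mathbb P(U_{1/n}\to0)\le\liminf_n\mathbb P(|U_{1/n}|<\eta)\le C\eta .$$
So the condition of Corollary 3.7(a) almost surely fails for $\bar\xi$. ∎

## 5 Conclusions

We have characterized the conditional modes of a Gaussian measure on a Hilbert space for every observation map and all attainable data. The Cameron–Martin norm is replaced by the family $J_\varepsilon$, and the minimum norm principle of [1] is recovered whenever a closed fiber meets $\mathcal H$. For rougher data, existence depends on the observation. Modes always exist for a saturated Brownian bridge, but almost never for a bridge observed on half of its interval. For all bounded linear observations, generalized conditional modes exist almost surely and equal the conditional mean.

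The proofs use the Hilbert structure through the explicit Laplace transform of $\|\xi-v\|_X^2$. We leave open whether a comparably explicit criterion holds for other norms, such as the supremum norm.

## Appendix A. Proof of Lemma 2.1

Let $S=\|\xi-v\|_X^2/(2\varepsilon)$. Gaussian integration in each coordinate gives

$$\mathbb Ee^{-S}=\det(I+K/\varepsilon)^{-1/2}\,e^{-\|v\|_\varepsilon^2/2}. \tag{19}$$

Let $\mathbb Q$ be the probability measure with density $e^{-S}/\mathbb Ee^{-S}$. Under $\mathbb Q$, the variables $(\xi_j-v_j)/\sqrt\varepsilon$ are independent Gaussians. Their variances and squared means are, respectively,

$$a_j=\frac{\lambda_j}{\lambda_j+\varepsilon}\in(0,1),\qquad c_j=\frac{\varepsilon v_j^2}{(\lambda_j+\varepsilon)^2}.$$

Thus, under $\mathbb Q$, the mean and variance of $S$ are
$$\bar S=\tfrac12\sum_j(a_j+c_j)=\frac{\rho_\varepsilon(v)^2}{2\varepsilon},\qquad \sum_j\big(\tfrac12a_j^2+a_jc_j\big)=n_\varepsilon+b_\varepsilon(v)=V.$$
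Its characteristic function is $e^{\psi}$, where

$$\psi(\theta)=\sum_j\Big(-\tfrac12\log(1-i\theta a_j)+\frac{i\theta c_j}{2(1-i\theta a_j)}\Big).$$

Since $|1-i\theta a_j|\ge1$, termwise differentiation gives $|\psi'''|\le\sum_j(a_j^3+3a_j^2c_j)\le3V$. Hence

$$\big|\psi(\theta)-i\theta\bar S+\tfrac12V\theta^2\big|\le\tfrac12V|\theta|^3. \tag{20}$$

By concavity, $\log(1+\theta^2a_j^2)\ge a_j^2\log(1+\theta^2)$. Therefore

$$|e^{\psi(\theta)}|=\prod_j(1+\theta^2a_j^2)^{-1/4}\exp\Big(-\frac{\theta^2a_jc_j}{2(1+\theta^2a_j^2)}\Big)\le(1+\theta^2)^{-n_\varepsilon/2}\exp\Big(-\frac{\theta^2b_\varepsilon(v)}{2(1+\theta^2)}\Big).$$

For $|\theta|\le1$, this is at most $e^{-V\theta^2/4}$. For $|\theta|\ge1$ and $n_\varepsilon\ge2$, it is at most $2(1+\theta^2)^{-1}e^{-V/4}$. In particular, $S$ has a continuous density $f$ under $\mathbb Q$.

Let $g$ be the density of $N(\bar S,V)$. Fourier inversion, (20), and the inequality $|e^z-e^{z'}|\le|z-z'|\max(|e^z|,|e^{z'}|)$ give

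$$2\pi\sup|f-g|\le\int_{\mathbb R}\tfrac12V|\theta|^3e^{-V\theta^2/4}\,d\theta+\pi e^{-V/4}+\int_{|\theta|>1}e^{-V\theta^2/2}\,d\theta\le\frac{C}{V}.$$

Also $|g'|\le1/V$. With $s=r^2/(2\varepsilon)$, we conclude that

$$\mu(B_r(v))=\mathbb P(S<s)=e^s\,\mathbb Ee^{-S}\int_0^\infty e^{-z}f(s-z)\,dz=e^s\,\mathbb Ee^{-S}\,\big(g(s)+O(1/V)\big),$$

with an absolute implied constant. The lemma follows from (19) and the identity $V^{-1/2}=n_\varepsilon^{-1/2}e^{-L_\varepsilon(v)}$. ∎

## Appendix B. Proof of Proposition 3.3

(a) Denote the quantity in (19) by $I_\varepsilon(v)$. By Fubini's theorem,
$$I_\varepsilon(v)=\int_0^\infty\frac r\varepsilon\,e^{-r^2/2\varepsilon}\mu(B_r(v))\,dr .$$
Given $\eta>0$, choose $r_0$ with $M_r(A)\le(1+\eta)\mu(B_r(u))$ for $r\le r_0$. Then
$$\sup_AI_\varepsilon\le(1+\eta)I_\varepsilon(u)+e^{-r_0^2/2\varepsilon}.$$
The last term is $o(I_\varepsilon(u))$, because $I_\varepsilon(u)\ge e^{-r_0^2/8\varepsilon}\mu(B_{r_0/2}(u))$. Hence $\sup_AI_\varepsilon/I_\varepsilon(u)\to1$. By (19), this is the claim.

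(b) We choose disjoint triples of indices $i_k<j_k<l_k$ with $\lambda_{i_k}\ge3\lambda_{j_k}\ge9\lambda_{l_k}$, and set $\varepsilon_k=\lambda_{j_k}$. By (5) and (6), we can choose them inductively so that

$$\varepsilon_k\Big(n_{\varepsilon_k}+b_{\varepsilon_k}\Big(\sum_{p<k}2^{-p}e_{j_p}\Big)\Big)\le4^{-k}.$$

Let $u=\sum_{p\ge1}2^{-p}e_{j_p}$. The form $b_\varepsilon$ is diagonal in the basis $(e_j)$, and $\varepsilon b_\varepsilon(w)\le\frac14\|w\|_X^2$. Hence

$$V_k:=n_{\varepsilon_k}+b_{\varepsilon_k}(u)\le2\cdot4^{-k}/\varepsilon_k .$$

Fix $k$, and write $\lambda_+>\lambda_*>\lambda_-$ for the eigenvalues of the $k$th triple. Define

$$d(\varepsilon)=4^{-k}\,\frac{(\lambda_+-\lambda_*)(\lambda_*-\lambda_-)}{4\lambda_*^2}\cdot\frac{(\varepsilon-\lambda_*)^2}{(\varepsilon+\lambda_+)(\varepsilon+\lambda_*)(\varepsilon+\lambda_-)} .$$

The residue of $d$ at $-\lambda_*$ is $-4^{-k}$. Its residues at $-\lambda_\pm$ are positive; call them $c_\pm^2$. Set
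$$v^k=u-2^{-k}e_{j_k}+c_+e_{i_k}+c_-e_{l_k}.$$
Partial fractions give $\|v^k\|_\varepsilon^2-\|u\|_\varepsilon^2=d(\varepsilon)\ge0$ for all $\varepsilon>0$.

The function $d$ has a double zero at $\varepsilon_k=\lambda_*$. So (6) gives

$$b_{\varepsilon_k}(u)-b_{\varepsilon_k}(v^k)=\tfrac12\varepsilon_k^2d''(\varepsilon_k)=\frac{4^{-k}}{8\varepsilon_k}\cdot\frac{\lambda_+-\lambda_*}{\lambda_++\lambda_*}\cdot\frac{\lambda_*-\lambda_-}{\lambda_*+\lambda_-}\ge\frac{4^{-k}}{32\,\varepsilon_k}\ge\frac{V_k}{64}.$$

Therefore $J_{\varepsilon_k}(u)-J_{\varepsilon_k}(v^k)\ge\frac12\log\frac{64}{63}$ for every $k$.

The vectors $v^k-u$ are mutually orthogonal, so $A=\{u\}\cup\{v^k:k\ge1\}$ is closed. It is the zero set of the Lipschitz map $T=\operatorname{dist}_X(\cdot,A)$. The point $u$ minimizes every $\|\cdot\|_\varepsilon$ on $A$, but $D(u,A)>0$ by Theorem 3.1. ∎

## Appendix C. Proof of Lemma 4.1

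We begin with the Beurling–Deny contraction argument; see [16, Ch. 1]. The Dirichlet heat kernel $p_t$ of $(0,1)$ is symmetric and nonnegative, with total mass at most one. We have

$$\sum_j(1-e^{-t\alpha_j})\hat v_j^2=\tfrac12\iint p_t(x,x')\big(v(x)-v(x')\big)^2dx\,dx'+\int\Big(1-\int p_t(x,x')\,dx'\Big)v(x)^2\,dx .$$

Neither term increases when $v$ is replaced by $y=\kappa\circ v$. So the bounded function
$$w(t)=\sum_j(1-e^{-t\alpha_j})(\hat v_j^2-\hat y_j^2)$$
is nonnegative. For $s>0$, the number $\alpha^s$ is a fixed positive multiple of $\int_0^\infty(1-e^{-t\alpha})t^{-1-s}dt$, so $\|y\|_X\le\|v\|_X$. For $s=0$ this inequality is immediate. Next, for $p>0$,

$$W(p):=\sum_j\frac{\alpha_j}{\alpha_j+p}(\hat v_j^2-\hat y_j^2)=p\int_0^\infty e^{-pt}w(t)\,dt\ge0 .$$

By (6),

$$b_\varepsilon(y)-b_\varepsilon(v)=\varepsilon d'(\varepsilon)+\tfrac12\varepsilon^2d''(\varepsilon). \tag{21}$$

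*The case $s>0$.* Put $\theta=1-s\in(0,1)$. Kato's formula [17] states that, for $\alpha,\varepsilon>0$,

$$\frac1{1+\varepsilon\alpha^\theta}=\int_0^\infty\frac{k(\varepsilon p^\theta)}{\alpha+p}\,dp,\qquad k(z)=\frac{\sin\pi\theta}{\pi}\,\frac{z}{1+2z\cos\pi\theta+z^2}.$$

With (17), this gives $d(\varepsilon)=\int_0^\infty k(\varepsilon p^\theta)W(p)\,dp\ge0$.

The rational functions $zk'/k$ and $z^2k''/k$ are bounded on $(0,\infty)$. We may therefore differentiate twice under the integral, and the right side of (21) is at most $C(s)\,d(\varepsilon)$. This proves (18).

*The case $s=0$.* Put $p=1/\varepsilon$ and $\varphi(p)=d(1/p)$. By (17) and (21),

$$\varphi(p)=p^2\int_0^\infty e^{-pt}w(t)\,dt\ge0,\qquad b_\varepsilon(y)-b_\varepsilon(v)=\tfrac12p^2\varphi''(p).$$

Given $\sigma>0$, choose $M$ with $2+z^2\le M+\sigma e^{z/2}$ for all $z\ge0$. Then

$$p^2\varphi''(p)=p^2\int_0^\infty(2-4pt+p^2t^2)e^{-pt}w(t)\,dt\le M\varphi(p)+4\sigma\varphi(p/2). \tag{22}$$

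To bound $\varphi(p/2)$, note that for $q\ge p/2$,

$$\varphi''(q)\le\frac{2\,b_{1/q}(y)}{q^2}=2\sum_j\frac{\lambda_j\hat y_j^2}{(1+q\lambda_j)^3}\le\frac{16\,b_\varepsilon(y)}{p^2}.$$

Taking a second difference gives
$$\varphi(p/2)+\varphi(3p/2)-2\varphi(p)\le4b_\varepsilon(y).$$
Since $\varphi\ge0$, we get $\varphi(p/2)\le2\varphi(p)+4b_\varepsilon(y)$. Substituting in (22) yields

$$b_\varepsilon(y)-b_\varepsilon(v)\le\big(\tfrac12M+4\sigma\big)d(\varepsilon)+8\sigma\,b_\varepsilon(y).$$

Take $\sigma=\eta/8$. ∎
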